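# Inferring Dynamic Mechanisms from Functional Data with Exogenous Initial States

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical dynamics obtains a differential equation from a sample of curves by regressing derivative on level. Under persistent disturbances this regression differs from the equation that generated the curves, and its slope can have the opposite sign. We show that the generating equation $X'(t)=F\{t,X(t)\}+Z(t)$ can be recovered with no model for the process $Z$, provided that $Z$ is independent of the initial state. For scalar curves, any atomless initial distribution identifies the slope of a continuously differentiable Lipschitz mechanism wherever the curves go. In $d$ dimensions, a positive initial density identifies $F$ up to a function of time, under a tail condition on $Z$ if the state space is unbounded. The mechanism is then a weighted regression, with weights that keep the population uniformly distributed. For periodic $F$ with $\beta\ge d+4$ derivatives, a smooth positive initial density, bounded fourth moments of $Z$ and sufficiently dense observations, the resulting estimator attains the ordinary regression rate $n^{-\beta/(2\beta+d)}$. This rate is minimax optimal.

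*Some key words:* Empirical Dynamics, Functional Data Analysis, Identifiability, Instrumental Variable, Raking

## 1. Introduction

When large individuals grow faster than small ones, either size promotes growth, or some lasting influence has made the same individuals both large and fast. This is the problem of separating state dependence from heterogeneity (Heckman, 1981). It arises whenever a differential equation is learned from repeated trajectories. Müller & Yao (2010), in the linear case, and Verzelen et al. (2012), in general, learn the equation whose right-hand side is

$$f(t,y)=E\{X'(t)\mid X(t)=y\}. \tag{1}$$

A stated purpose of the latter work is to uncover the mechanism behind the data. Suppose, however, that the curves are generated by

$$X'(t)=F\{t,X(t)\}+Z(t), \tag{2}$$

where $F$ is common to all subjects and the drift process $Z$ collects individual influences. The level $X(t)$ accumulates the past of $Z$, which is informative about $Z(t)$. Hence $f$ mixes the two explanations, whereas the consequences of changing a subject's state are governed by $F$.

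Existing methods for correlated noise rely on a model for it. Pavliotis et al. (2023) treat parametric equations with Ornstein–Uhlenbeck noise of short correlation time. Dieball et al. (2026) use lagged states as instruments, which requires a residual that cannot be predicted from the past. Pennig et al. (2026) obtain identification from instrumental processes in linear Gaussian systems. In functional data the drift may be non-Gaussian, nonstationary and exactly predictable from its own past.

We assume instead that $Z$ is independent of $X(0)$, as it is when the initial state is randomized. Then $X(0)$ is an instrument for $X(t)$, but the theory of instrumental variables does not settle the problem. Conditional mean restrictions need a completeness assumption and lead to ill-posed equations (Newey & Powell, 2003; Hall & Horowitz, 2005). Full independence in a static model also leads to an ill-posed equation (Dunker et al., 2014). Control function methods need the regressor to depend on a single disturbance (Imbens & Newey, 2009; Torgovitsky, 2015), while $X(t)$ depends on a whole path. Kasy (2014) sought to remove that restriction, but without further structure identification can fail (Hoderlein et al., 2017). In discrete time one could recover the disturbances successively, conditioning on all earlier ones. In continuous time this induction has no first step.

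We show that the dynamics supply the missing structure. Theorems 1 and 2 identify the mechanism under support conditions on $X(0)$, with no completeness assumption and no restriction on the dependence of $Z$ over time. Theorems 3 and 4 show that, for smooth periodic systems, the minimax rate is that of ordinary nonparametric regression. We know of no earlier result of either kind for a time-varying nonparametric mechanism and a drift of unknown law.

Three known ideas enter the proofs. Average sensitivities can be read from conditional distributions (Hoderlein & Mammen, 2007). Uniqueness for an evolution equation can be proved by relative entropy (Dafermos, 1979). Raking a sample to a known margin (Deming & Stephan, 1940) acts on influence functions as an orthogonal projection (Albertus & Berthet, 2019). Our main observation is that raking continuously in time recovers each subject's own sensitivity to its initial state, and that this removes the confounding.

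The data are measurements of $n$ independent copies of $X$ on $\mathcal T=[0,1]$,

$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,N), \tag{3}$$

taken on a dense grid with independent centred errors. Identification refers to the law of the complete curve.

## 2. Structural differential equation

### 2·1. *Admissible mechanisms*

The state space is $\mathbb R^d$ or the torus $\mathbb R^d/\mathbb Z^d$, and $X$ has continuously differentiable paths. A *mechanism* is a continuous vector field $G(t,y)$ whose derivative in $y$ is bounded and continuous. It is *admissible* if the process $Z_G(t)=X'(t)-G\{t,X(t)\}$ is independent of $X(0)$. This is a property of the law of $X$. We assume that $F$ is admissible and write $Z=Z_F$.

Adding a function of $t$ preserves admissibility. When means exist, the convention $EZ(t)=0$ removes this freedom.

For a fixed drift path, the map from $X(0)$ to $X(t)$ is a diffeomorphism. By Liouville's formula its Jacobian determinant is

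$$J_F(t)=\exp\Big[\int_0^t h_F\{s,X(s)\}\,ds\Big],\qquad h_F=\operatorname{div}F. \tag{4}$$

Define $J_G$ in the same way, along the same curve. We compare the two through

$$H=J_G-J_F-J_F\log(J_G/J_F),$$

which is nonnegative and vanishes only if $J_G=J_F$. Differentiation gives

$$H'=h_FH+(J_G-J_F)(h_G-h_F),\qquad H(0)=0, \tag{5}$$

with $h_F$ and $h_G$ evaluated at $\{t,X(t)\}$. The factor $h_G-h_F$ depends on the current state only. Thus, if $J_F$ and $J_G$ agree on average given the current state, the last term has mean zero, and Gronwall's inequality makes them agree subject by subject.

### 2·2. *Scalar curves*

Let $S$ be the support of $X(0)$, and let $P_x$ be the law of the solution of (2) started at $x$.

**Theorem 1.** *Let the state space be $\mathbb R$, and let $G$ be admissible. For every accumulation point $x$ of $S$ and every $t$,*

$$\partial_yG(t,y)=\partial_yF(t,y) \tag{6}$$

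*on the support of $X(t)$ under $P_x$. In particular, if $X(0)$ has no atoms, (6) holds on the whole support of $X(t)$. If $S$ is a nondegenerate interval, a mechanism $G$ is admissible if and only if (6) holds on the support of $X(t)$ for every $t$.*

No moments of $Z$ are needed, and $S$ may be arbitrarily short. If $X(0)$ has no atoms and the support of $X(t)$ is an interval, $F(t,\cdot)$ is determined on it up to a constant.

Some condition on $S$ is necessary. If $X(0)$ is constant, every mechanism is admissible. If $X(0)$ is integer-valued and $F=0$, every mechanism with period one in $y$ is admissible.

### 2·3. *Curves in any dimension*

Suppose that $X(0)$ has a positive density $p$, and put $w(t)=J_F(t)/p\{X(0)\}$. Let $\omega$ denote unobserved characteristics of a subject that include the path of $Z$ and are independent of $X(0)$. Fixing $\omega$ and changing variables from $X(0)$ to $X(t)$ gives

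$$E[w(t)\,g\{X(t),\omega\}]=E\int g(y,\omega)\,dy \tag{7}$$

for nonnegative or integrable $g$. In the weighted population, the current state is uniformly distributed and independent of the drift.

**Theorem 2.** *Suppose that $X(0)$ has an almost everywhere positive density, and that either*

*(a) the state space is the torus, or*

*(b) the state space is $\mathbb R^d$ and $\sup_tE\exp\{c|Z(t)|\}<\infty$ for some $c>0$.*

*Then every admissible mechanism differs from $F$ by a function of $t$ alone. Moreover, $w$ is the only process of the form $p\{X(0)\}^{-1}\exp[\int_0^tk\{s,X(s)\}ds]$, with $k$ bounded and continuous, such that $E[w(t)\phi\{X(t)\}]=\int\phi$ for all $t$ and all integrable $\phi$. If $EZ(t)=0$, then for almost every $y$*

$$F(t,y)=\frac{E\{w(t)X'(t)\mid X(t)=y\}}{E\{w(t)\mid X(t)=y\}}. \tag{8}$$

*If instead the initial density on $\mathbb R^d$ is positive on the ball $|y|<R$ and $|X'|\le v$ almost surely, the first conclusion holds on the cone $|y|<R-vt$.*

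Equation (8) is the correction that turns (1) into the mechanism. The weights are defined through $F$, but the theorem characterizes them by the law of $X$ alone.

## 3. Estimating the mechanism

### 3·1. *Continuous raking*

We work on the torus. Let $S_m$ be the space of real trigonometric polynomials of degree at most $m$ in each variable, and let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis.

*Step 1: Smoothing.* Obtain continuously differentiable estimates $\hat X_i$ from (3).

*Step 2: Raking.* Set $\hat w_i(0)=\hat a\{\hat X_i(0)\}$, where $\hat a\in S_m$ is chosen so that

$$\frac1n\sum_{i=1}^n\hat w_i(t)\,\phi\{\hat X_i(t)\}=\int\phi\qquad(\phi\in S_m) \tag{9}$$

holds at $t=0$. Let the weights evolve by $\hat w_i'(t)=\hat h\{t,\hat X_i(t)\}\hat w_i(t)$, where $\hat h(t,\cdot)\in S_m$ solves the linear equations

$$\sum_{i=1}^n\hat w_i(t)\Big[\hat h\{t,\hat X_i(t)\}\phi\{\hat X_i(t)\}+\hat X_i'(t)\cdot\nabla\phi\{\hat X_i(t)\}\Big]=0\qquad(\phi\in S_m). \tag{10}$$

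These equations maintain (9) at all times.

*Step 3: Weighted regression.* For a second degree $l$, put

$$\hat F(t,y)=\sum_{e_k\in S_l}\Big[\frac1n\sum_{i=1}^n\hat w_i(t)\hat X_i'(t)\,e_k\{\hat X_i(t)\}\Big]e_k(y). \tag{11}$$

If Step 2 has no unique solution with positive weights on $\mathcal T$, set $\hat F=0$. The procedure makes one pass through time and never estimates the law of $Z$.

### 3·2. *Scalar curves with a bounded range*

In the setting of Theorem 1 the weighted population need not be uniform, and we use a minimum distance estimator of the slope. Let $I$ be a nondegenerate compact interval in $S$. Let $q$ be a twice continuously differentiable function that is positive in the interior of $I$ and zero elsewhere. Let $\mathcal K$ be the class of functions on $\mathcal T\times[-M,M]$ whose absolute value and Lipschitz constant are at most $M$. For $k,\psi\in\mathcal K$, define

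$$\lambda(X;k,\psi,t)=q\{X(0)\}\,e^{\int_0^tk\{s,X(s)\}ds}\,\psi\{t,X(t)\}+q'\{X(0)\}\int_0^{X(t)}\psi(t,y)\,dy.$$

Let $\Delta_i$ be the length of the part of $I$ that is nearer to $X_i(0)$ than to any other initial state. With the $\hat X_i$ truncated to $[-M,M]$, the estimator $\tilde h$ minimizes $\sup_{\psi,t}|\sum_i\Delta_i\lambda(\hat X_i;k,\psi,t)|$ over $k\in\mathcal K$.

## 4. Asymptotic properties

### 4·1. *Assumptions*

Fix $M\ge1$ and an integer $\beta\ge d+4$. Write $\|\cdot\|$ for the $L^2$ norm on the torus.

C.1 The state space is the torus, and $F(t,\cdot)$ has $C^\beta$ norm at most $M$ for every $t$.

C.2 The process $Z$ is independent of $X(0)$, with $EZ(t)=0$ and $E|Z(t)|^4\le M$ for every $t$.

C.3 The density $p$, which may be unknown, is at most $M$, and $1/p$ has $C^\beta$ norm at most $M$.

C.4 The smoothing error $\zeta=\max_i\sup_t\{|\hat X_i(t)-X_i(t)|+|\hat X_i'(t)-X_i'(t)|\}$ is $O_p(n^{-1})$.

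C.5 The degrees are $m=\lceil n^{1/(3d+6)}\rceil$ and $l=\lceil n^{1/(2\beta+d)}\rceil$.

Condition C.1 also covers some compactly supported mechanisms on $\mathbb R^d$. If $F(t,\cdot)$ vanishes outside $[c,1-c]^d$, $|Z|\le c$ and $X(0)$ is uniform on the unit cube, the curves solve the periodized equation.

Condition C.4 asks for a dense design. For curves with uniformly bounded third derivatives, equally spaced times and sub-Gaussian errors, standard kernel smoothers satisfy it when $N\ge n^4$.

### 4·2. *Results*

**Theorem 3.** *Under C.1–C.5, for every $\alpha>0$ there are a constant $C$ and, for all large $n$, an event $\mathcal E$ of probability at least $1-\alpha$ such that*

$$\sup_{t\in\mathcal T}E\big\{1_{\mathcal E}\|\hat F(t,\cdot)-F(t,\cdot)\|^2\big\}\le Cn^{-2\beta/(2\beta+d)}.$$

*Hence the squared error is $O_p\{n^{-2\beta/(2\beta+d)}\}$, both at each time and integrated over time. For exactly observed curves the bound is uniform over all models satisfying C.1–C.3.*

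**Theorem 4.** *There is $c>0$ such that, for all large $n$ and every estimator $\tilde F$ based on $n$ exactly observed curves,*

$$\sup\operatorname{pr}\Big\{\int_0^1\|\tilde F(t,\cdot)-F(t,\cdot)\|^2dt\ge cn^{-2\beta/(2\beta+d)}\Big\}\ge c,$$

*where the supremum is over models satisfying C.1–C.3. This remains true if $p$ and the law of $Z$ are known.*

Thus ignorance of the drift law costs nothing in the minimax rate over this class. For scalar curves with a bounded range, the type of data studied by Verzelen et al. (2012), we obtain consistency under much less smoothness.

**Proposition 1.** *Let $d=1$, $|X|\le M$ and $\partial_yF\in\mathcal K$. Suppose that $X(0)$ has no atoms and is recorded exactly, and that $\max_i\sup_t|\hat X_i(t)-X_i(t)|=o_p(1)$. Then $\tilde h(t,y)\to\partial_yF(t,y)$ in probability, uniformly over $t$ and over $y$ in the support of $X(t)$ given $X(0)\in I$.*

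We do not claim that the threshold $d+4$ or the density required by C.4 is sharp. The optimal rate in the setting of Proposition 1 is left open, as is identification outside the cone of Theorem 2 when $d\ge2$.

## 5. Nonlinear concurrent model

The same weights remove confounding from the relation between $X$ and a second process. Suppose that

$$U(t)=\Theta\{t,X(t),\omega\},$$

with $\omega$ as in §2·3. The unobserved causes of $U$ may enter nonadditively and may coincide with those of $X$. The mean response when the state is set to $y$ is $\theta(t,y)=E\Theta(t,y,\omega)$. Define $\hat\theta$ by (11), with estimates $\hat U_i(t)$ in place of $\hat X_i'(t)$.

**Corollary 1.** *Fix $t$. Under (a) or (b) of Theorem 2, with a positive initial density, the law of $(X,U)$ determines the distribution of $\Theta(t,y,\omega)$ for almost every $y$.*

*Suppose further that C.1–C.5 hold, $\theta(t,\cdot)\in C^\beta$, $E\|\Theta(t,\cdot,\omega)\|_{C^{d+1}}^2<\infty$ and $\max_i|\hat U_i(t)-U_i(t)|=O_p(n^{-1})$. Then*

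$$\|\hat\theta(t,\cdot)-\theta(t,\cdot)\|^2=O_p\{n^{-2\beta/(2\beta+d)}\}.$$

## 6. Consequences for the study of growth

A high coefficient of determination does not make (1) a mechanism. Let $X'=-X+\xi$, where $X(0)\sim N(0,1)$ and $\xi\sim N(0,\sigma^2)$ are independent. Then

$$X(t)=e^{-t}X(0)+(1-e^{-t})\xi,\qquad X'(t)=e^{-t}\{\xi-X(0)\}.$$

For fixed $t>0$ and $\sigma\to\infty$, the slope of $f(t,\cdot)$ tends to $1/(e^t-1)$, and the fraction of the variance of $X'(t)$ that it explains tends to one. The regression suggests that size promotes growth, although the true slope is $-1$. By Theorem 1 no other slope is admissible.

The positive association between height and growth velocity reported by Verzelen et al. (2012) for ages four to eight therefore need not be an effect of height. Our results do not decide that question, because height in infancy is unlikely to be independent of later influences. They apply when the starting state is assigned, as with the seeding density of a cell culture.

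The initial state need not even be associated with the current one. On the circle, let $F=0$ and $Z(t)=\xi\chi'(t)$. Here $\xi$ is uniform on $[-1/2,1/2]$, and $\chi$ is smooth with $\chi(0)=0$ and $\chi=1$ on $[1/2,1]$. For $t\ge1/2$, $X(t)$ is independent of $X(0)$, and this persists if any independent drift is added to $Z$. The usual instrumental restriction, that $E\{Z_G(t)\mid X(0)\}$ be constant, then says nothing about $G(t,\cdot)$. Theorems 2 and 3 impose no condition on this association, because they use the whole trajectory.

## Appendix

### *Proofs*

*Proof of Theorem 1.* Let $P_x^G$ be the law of the solution from $x$ with mechanism $G$ and drift $Z_G$. Both $P_x$ and $P_x^G$ are versions of the conditional law of $X$ given $X(0)=x$. Both are weakly continuous in $x$, so they agree on $S$.

Let $\psi$ be continuous with compact support, and let $\Psi'=\psi$. As $J_F$ is bounded,

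$$\frac d{dx}E_x\Psi\{X(t)\}=E_x[J_F(t)\psi\{X(t)\}], \tag{A1}$$

and likewise for $P_x^G$ and $J_G$. Differentiable functions that agree on $S$ have equal derivatives at its accumulation points. At such a point, therefore,

$$E_x\{J_G(t)-J_F(t)\mid X(t)\}=0\qquad(t\in\mathcal T).$$

Taking expectations in (5) gives $E_xH(t)\le C\int_0^tE_xH(s)ds$. Thus $H\equiv0$ and $J_G\equiv J_F$, $P_x$-almost surely. Differentiating (4) and using continuity proves (6). If $X(0)$ has no atoms, every point of $S$ is an accumulation point.

Conversely, let $S$ be an interval and assume (6) on the support of each $X(t)$. For a path $z$ in the support of $Z$, let $X^{x,z}$ be the solution from $x\in S$. Then $X^{x,z}(t)$ lies in the support of $X(t)$, so $(F-G)\{t,X^{x,z}(t)\}$ has zero derivative in $x$ on $S$. Hence $Z_G=Z+(F-G)(\cdot,X)$ is a function of $Z$ alone, and is independent of $X(0)$. □

*Proof of Theorem 2.* Let $\tilde w$ be a process of the stated form that makes every cross-section uniform. Put $H=\tilde w-w-w\log(\tilde w/w)$. Then $0\le H\le Cw$, and (5) holds with $w,\tilde w,k$ in place of $J_F,J_G,h_G$. For each of the weight functions $q$ used below, put $\mu(t)=E[H(t)q\{t,X(t)\}]$. The last term in (5) contributes $\int q(k-h_F)-\int q(k-h_F)=0$. Hence, for almost every $t$,

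$$\mu'(t)\le C\mu(t)+E\Big[H(t)\frac d{dt}q\{t,X(t)\}\Big]. \tag{A2}$$

In case (a), take $q=1$ to obtain $\mu\equiv0$.

In case (b), take $q=(1+|y|^2)^{-d}$. Since $F$ grows at most linearly, the derivative of $q$ along a curve is at most $Cq\{1+|Z(t)|\}$. Split the expectation according to whether $|Z(t)|\le L$, and use $H\le Cw$ and (7) on the complement. This gives

$$\mu'\le C(1+L)\mu+Ce^{-cL/2}\qquad(L>0).$$

Thus $\mu(t)\le C\exp\{C(1+L)t-cL/2\}$. Letting $L\to\infty$ shows that $\mu=0$ on $[0,c/(4C)]$, and finitely many repetitions cover $\mathcal T$. In both cases $\tilde w=w$ almost surely.

If $G$ is admissible, its weights satisfy (7) with $\omega=Z_G$, so they equal $w$. Write $D=F-G$. For integrable $\phi$ and bounded continuous $\psi$, evaluate $E[w(t)\phi\{X(t)\}\psi\{Z_G(t)\}]$ by (7), once for each mechanism:

$$E\psi\{Z_G(t)\}\int\phi=\int\phi(y)\,E\psi\{Z(t)+D(t,y)\}\,dy.$$

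By continuity, the law of $Z(t)+D(t,y)$ is the same for all $y$. No probability measure on $\mathbb R^d$ is invariant under a nonzero translation, so $D(t,\cdot)$ is constant. Equation (8) follows from (7) with $g=\phi(y)Z(t)$.

For the last assertion, give weight zero to curves that start outside the ball. Under either mechanism, almost every flow map $\Phi_t$ moves all points of the closed ball by at most $vt$. If $|y|\le R-vt$, the map $x\mapsto x-\Phi_t(x)+y$ sends that ball into itself and so has a fixed point. The image of the ball under $\Phi_t$ therefore contains $y$. Consequently (7) holds for $g$ that vanish when $|y|\ge R-vt$. The function $q=(R-vt-|y|)_+$ is nonincreasing along the curves, so (A2) gives $\mu\equiv0$. The two weights thus agree inside the cone, and the preceding paragraph applies there. □

For Theorem 3 we use the notation

$$V_s(y,\omega)=F(s,y)+Z(s),\qquad h=h_F,\qquad Qg=E\int g(y,\omega)\,dy,\qquad\|g\|^2=Qg^2.$$

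Let $\|g\|_j^2=\sum_{|\iota|\le j}\|\partial_y^\iota g\|^2$. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $S_m$. It averages over $\omega$ and then truncates the Fourier series, so it commutes with derivatives in $y$. The following lemma constructs the influence function of the raking procedure.

**Lemma A1.** *Assume C.1 and C.2. Fix $t$ and a function $\gamma(y,\omega)$ with $E\|\gamma(\cdot,\omega)\|^2_{C^{d+1}}<\infty$. There are functions $g_s(y,\omega)$ and $\pi_s\in S_m$ for $0\le s\le t$, linear in $\gamma$, such that*

$$\partial_sg_s+\operatorname{div}(V_sg_s)=\pi_s,\qquad g_t=\gamma-\Pi\gamma,\qquad\Pi g_s=0,\qquad\int\pi_s=0. \tag{A3}$$

*Moreover $\|g_s\|_j\le C\|\gamma\|_j$ for $0\le j\le d$, and $\|\pi_s\|\le Cm\|\gamma\|$, where $C$ depends only on $d$ and $M$.*

*Proof.* Let $\Phi_{s,u}$ be the flow of $V$ from time $s$ to time $u$, and let $D_{s,u}$ be its Jacobian determinant. For given $\pi$, the first two equations are solved by

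$$g_s=D_{s,t}\;g_t\circ\Phi_{s,t}-\int_s^tD_{s,u}\;\pi_u\circ\Phi_{s,u}\,du.$$

We require $\pi_s=\Pi\operatorname{div}(V_sg_s)$, that is,

$$\int\pi_s\phi=-Q(g_sV_s\cdot\nabla\phi)\qquad(\phi\in S_m). \tag{A4}$$

Substituting for $g_s$ gives a linear Volterra equation for $\pi$ in the finite-dimensional space $S_m$. Its kernel and forcing term are bounded, so it has a unique bounded solution. The spatial derivatives of the flow are bounded uniformly in $\omega$. Hence $g_s(\cdot,\omega)\in C^{d+1}$, with a square integrable bound on its norm, uniformly in $s$.

Equation (A4) gives $\int\pi_s=0$, $\|\pi_s\|\le Cm\|g_s\|$ and $\partial_s\Pi g_s=0$. Therefore $\Pi g_s=0$.

For $|\iota|\le j$, the function $\partial^\iota g_s$ is orthogonal to $S_m$, and so to $\partial^\iota\pi_s$. It follows that

$$\frac d{ds}\|\partial^\iota g_s\|^2=-2Q\{\partial^\iota g_s\;\partial^\iota\operatorname{div}(V_sg_s)\}.$$

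The only term in which $V_s$ is not differentiated is $-2Q(\partial^\iota g_s\,V_s\cdot\nabla\partial^\iota g_s)$. After integration by parts it equals $Q\{h(\partial^\iota g_s)^2\}$. Derivatives of $V_s$ in $y$ do not involve $Z$, so every term is bounded in absolute value by $C\|g_s\|_j^2$. Gronwall's inequality and $\|g_t\|_j\le\|\gamma\|_j$ complete the proof. □

*Proof of Theorem 3.* We first take $\hat X_i=X_i$. Write

$$Q_{n,s}g=\frac1n\sum_iw_i(s)g\{X_i(s),\omega_i\},\qquad\nu_s=Q_{n,s}-Q,$$

and define $\hat Q_s$ like $Q_{n,s}$, with weights $\hat w_i$. By (7) and boundedness of $w$, for fixed $g$,

$$E(\nu_sg)=0,\qquad E(\nu_sg)^2\le C\|g\|^2/n. \tag{A5}$$

We repeatedly use $\|\phi\|_\infty\le Cm^{d/2}\|\phi\|$ and $\|\nabla\phi\|\le Cm\|\phi\|$ for $\phi\in S_m$.

Put $\varepsilon=(m^d/n)^{1/2}\asymp m^{-d-3}$ and $a=1/p$. By Jackson's theorem there are $h_m(s,\cdot)$ and $a_m$ in $S_m$ such that, with $r_s=h(s,\cdot)-h_m(s,\cdot)$,

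$$\|r_s\|_\infty+\|a-a_m\|_\infty\le Cm^{1-\beta}\le C\varepsilon.$$

Set $\delta_s=\hat h(s,\cdot)-h(s,\cdot)=\delta_s^*-r_s$, where $\delta_s^*\in S_m$.

*The event $\mathcal E$.* With suprema over $\phi\in S_m$ of norm one, define

$$\varepsilon_s=\varepsilon+\sup\big\{|\nu_s\phi|+m^{-1}|\nu_s\operatorname{div}(V_s\phi)|\big\},\qquad\Gamma_s^2=1+\sup Q_{n,s}\{(1+|V_s|^2)\phi^2\}.$$

Expanding $\phi$ in the basis and using (A5) gives $E\varepsilon_s^2\le C\varepsilon^2$. The function $\phi^2$ lies in $S_{2m}$ and has coefficients bounded by $\sqrt2$. By (A5) and C.2, therefore, $E\Gamma_s^2\le C+Cm^dn^{-1/2}\le C$.

Next, $d(\nu_se_j)/ds=\nu_s\operatorname{div}(V_se_j)$, so $E\sup_s|\nu_se_j|\le Cmn^{-1/2}$ for $e_j\in S_{2m}$. Hence

$$E\sup_{s,\phi}|Q_{n,s}\phi^2-1|\le Cm^{d+1}n^{-1/2}\to0.$$

For large $K$ and $n$, the event $\mathcal E$ on which

$$\sup_{s,\phi}|Q_{n,s}\phi^2-1|\le\tfrac12,\qquad\int_0^1\Gamma_s^2ds\le K,\qquad\varepsilon_0^2+\int_0^1\varepsilon_s^2ds\le K\varepsilon^2,\qquad\zeta\le K/n$$

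has probability at least $1-\alpha$. We work on $\mathcal E$, and constants may depend on $K$.

*Stability of the weights.* Let $u_i=\log(\hat w_i/w_i)$ and

$$\mathcal H_s=\frac1n\sum_iw_i(s)\{e^{u_i(s)}-1-u_i(s)\}.$$

At time zero, (9) reads $Q_{n,0}\{p(\hat a-a)\phi\}=-\nu_0\phi$. Taking $\phi=\hat a-a_m$ gives

$$\|\hat a-a_m\|\le C\varepsilon. \tag{A6}$$

Hence the initial weights are positive, $\max_i|u_i(0)|\le Cm^{d/2}\varepsilon$ and $\mathcal H_0\le C\varepsilon^2$.

As long as $\max_i|u_i|\le1$, the matrix in (10) is uniformly positive definite and the solution continues uniquely. During that time the Cauchy–Schwarz inequality gives

$$|(\hat Q_s-Q_{n,s})g|\le C\mathcal H_s^{1/2}(Q_{n,s}g^2)^{1/2}. \tag{A7}$$

The definition of the weights gives, for $\phi\in S_m$,

$$\hat Q_s\phi=Q\phi,\qquad\hat Q_s\{\delta_s\phi+\operatorname{div}(V_s\phi)\}=0,\qquad u_i'(s)=\delta_s\{X_i(s)\}. \tag{A8}$$

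Take $\phi=\delta_s^*$ in the second identity. Since $Q\operatorname{div}(V_s\phi)=0$ and $Q_{n,s}\{\operatorname{div}(V_s\phi)\}^2\le Cm^2\Gamma_s^2\|\phi\|^2$, inequality (A7) yields

$$\|\delta_s^*\|\le Cm(\Gamma_s\mathcal H_s^{1/2}+\varepsilon_s). \tag{A9}$$

As in (5), $\mathcal H_s'\le C\mathcal H_s+(\hat Q_s-Q_{n,s})\delta_s$. The first identity in (A8) shows that $(\hat Q_s-Q_{n,s})\delta_s^*=-\nu_s\delta_s^*$. Therefore

$$\mathcal H_s'\le C\mathcal H_s+\varepsilon_s\|\delta_s^*\|+C\varepsilon\mathcal H_s^{1/2}\le C\Gamma_s^2\mathcal H_s+Cm^2\varepsilon_s^2. \tag{A10}$$

Gronwall's inequality and (A9) now give

$$\sup_s\mathcal H_s\le Cm^2\varepsilon^2,\qquad\int\|\delta_s^*\|^2ds\le Cm^4\varepsilon^2,\qquad\int\|\delta_s\|_\infty^2ds\le Cm^{d+4}\varepsilon^2. \tag{A11}$$

The last bound is of order $m^{-d-2}$, so $\max_i|u_i|$ stays below $1/2$ for large $n$. The solution thus exists on all of $\mathcal T$, and (A7)–(A11) hold there.

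*Error of the coefficients.* Fix $t$ and a coordinate $v$ of $V_t$. For $e_k\in S_l$, apply Lemma A1 to $\gamma^k=ve_k$, obtaining $g_s^k$ and $\pi_s^k$. These functions do not depend on the sample, and $\|g_s^k\|\le C$. The error in the corresponding coefficient of (11) is $(\hat Q_t-Q)\gamma^k=\hat Q_tg_t^k$.

By (A3), the derivative of $\hat Q_sg_s^k$ is $\hat Q_s(\delta_sg_s^k+\pi_s^k)$. Raking ensures that $\hat Q_s\pi_s^k=\int\pi_s^k=0$. Hence

$$(\hat Q_t-Q)\gamma^k=\hat Q_0g_0^k+\int_0^t\hat Q_s(\delta_sg_s^k)\,ds. \tag{A12}$$

As $g_s^k$ is orthogonal to $S_m$,

$$\hat Q_s(\delta_sg_s^k)=(\hat Q_s-Q_{n,s})(\delta_sg_s^k)+\nu_s(\delta_s^*g_s^k)-\nu_s(r_sg_s^k)-Q(r_sg_s^k).$$

For each of these four terms, integrate over $s$, square, sum over $k$ and take the expectation on $\mathcal E$. Call the results $T_1,\dots,T_4$. By (A7) and (A11),

$$T_1\le Cm^2\varepsilon^2\cdot m^{d+4}\varepsilon^2\cdot l^d=Cm^{3d+6}l^d/n^2\le Cl^d/n.$$

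Expanding $\delta_s^*$ in the basis and using (A5) and (A11),

$$T_2\le Cm^4\varepsilon^2\int_0^t\sum_{e_j\in S_m}\sum_kE\{\nu_s(e_jg_s^k)\}^2ds\le Cm^{d+4}\varepsilon^2l^d/n\le Cl^d/n.$$

Also $T_3\le C\varepsilon^2l^d/n$ by (A5).

To bound $T_4$, let $g_s^\phi$ correspond to $\gamma=v\phi$ with $\phi\in S_l$. Its average over $\omega$ is orthogonal to $S_m$. That average therefore has norm at most $Cm^{-d}\|g_s^\phi\|_d\le C(l/m)^d\|\phi\|$. By linearity and duality, for every function $\chi$ of $y$,

$$\sum_k\{Q(\chi g_s^k)\}^2\le C(l/m)^{2d}\|\chi\|^2. \tag{A13}$$

Thus $T_4\le C(l/m)^{2d}m^{2-2\beta}$. Since $\beta\ge d+4$,

$$\frac{2\beta+d}{3d+6}\ge1+\frac2{3d+6}\ge1+\frac1{2d+3}\ge\frac{\beta+d}{\beta+d-1}.$$

Hence $l^{\beta+d}\le Cm^{\beta+d-1}$, and $T_4\le Cl^{-2\beta}$.

The initial term in (A12) is

$$\hat Q_0g_0^k=\nu_0g_0^k+\nu_0\{p(\hat a-a)g_0^k\}+Q\{p(\hat a-a)g_0^k\}.$$

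Its first part contributes at most $Cl^d/n$ by (A5). The second, treated like $T_2$ and $T_3$ using (A6), contributes at most $Cm^d\varepsilon^2l^d/n$. By (A13), the third contributes at most $C(l/m)^{2d}\varepsilon^2\le Cl^d/n$.

The squared error from truncating $F(t,\cdot)$ to $S_l$ is at most $Cl^{-2\beta}$. The total is at most $C(l^d/n+l^{-2\beta})$, which is the stated rate.

*Estimated curves.* Now compute the weights from the $\hat X_i$, but continue to evaluate $\hat Q_s$ at the true curves. Put $\kappa=m^{d+2}/n$, so that $\kappa\le C\varepsilon$ and $m\kappa\le Cn^{-1/2}$. On $\mathcal E$, and while $\max_i|u_i|\le1$, replacing $X_i$ by $\hat X_i$ changes the normalized matrices of Step 2 by at most $C\kappa$. Thus (A6) persists, and $|\hat w_i(0)-\hat a\{X_i(0)\}|\le C\kappa$.

By the mean value theorem and $\|\hat h(s,\cdot)\|\le C+\|\delta_s^*\|$, the three identities in (A8) hold with respective errors at most

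$$C\kappa\|\phi\|,\qquad C\kappa(\Gamma_s+\|\delta_s^*\|)\|\phi\|,\qquad C\kappa(1+\|\delta_s^*\|).$$

Inequalities (A9) and (A10) therefore hold with $\varepsilon_s+C\kappa\Gamma_s$ in place of $\varepsilon_s$, which leaves (A11) unchanged. The error of the $k$th coefficient differs from the right-hand side of (A12) by at most

$$C\kappa\Big[\Gamma_t+\|\gamma^k\|+Q_{n,0}|g_0^k|+\int_0^t\big\{\|\pi_s^k\|+(1+\|\delta_s^*\|)Q_{n,s}|g_s^k|\big\}ds\Big].$$

By Lemma A1 and (A11), this has mean square at most $Cm^2\kappa^2\le C/n$ on $\mathcal E$. Summing over $k$ completes the proof. □

*Proof of Theorem 4.* Take $p=1$ and $b=1/\lceil n^{1/(2\beta+d)}\rceil$. Let $Z$ be the stationary solution of

$$dZ=-b^{-1}Z\,dt+\sigma(2/b)^{1/2}dB,$$

where $B$ is Brownian motion and the constant $\sigma>0$ is small enough for C.2.

Divide time and space into $L=b^{-d-1}$ cubes of side $b$. Let $\chi_j$ be a fixed smooth vector-valued bump, rescaled to the interior of the $j$th cube. For $\tau\in\{0,1\}^L$, put $F_\tau=\eta b^\beta\sum_j\tau_j\chi_j$. For small $\eta$ these mechanisms satisfy C.1. The Varshamov–Gilbert bound gives at least $2^{L/8}$ nonzero vectors $\tau$ that differ from each other and from zero in at least $L/8$ places. The integrated squared distances between the corresponding mechanisms are at least $c\eta^2b^{2\beta}$.

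As $F_\tau(0,\cdot)=0$, the law of $\{X(0),X'(0)\}$ does not depend on $\tau$. Under $F_\tau$,

$$dX'=(-b^{-1}X'+A_\tau)\,dt+\sigma(2/b)^{1/2}dB,\qquad A_\tau=b^{-1}F_\tau+\partial_tF_\tau+(\partial_yF_\tau)X',$$

and $|A_\tau|\le C\eta b^{\beta-1}(1+|X'|)$. By Girsanov's theorem, the Kullback–Leibler divergence of the sample law under $\tau$ from that under zero is

$$\frac{nb}{4\sigma^2}E_\tau\int_0^1|A_\tau|^2dt\le C\eta^2nb^{2\beta-1}\le C\eta^2L.$$

For small $\eta$ this is below one tenth of the logarithm of the number of alternatives. Under that condition, Fano's method (Tsybakov, 2009, Theorem 2.5) shows that every estimator errs by at least half the minimal separation, with probability bounded away from zero, under one of the hypotheses. All hypotheses share the same $p$ and the same law of $Z$. □

*Proof of Proposition 1.* The largest cell in the nearest-neighbour partition of $I$ shrinks to zero almost surely. Given the initial states, $\sum_i\Delta_i\lambda(X_i;k,\psi,t)$ has variance at most $C\max_i\Delta_i$. Its mean is a Riemann sum for the continuous function $x\mapsto E_x\lambda$. By (A1) and integration by parts, the limit is

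$$\Lambda(k,\psi,t)=\int q(x)\,E_x\Big[\Big\{e^{\int_0^tk\{s,X(s)\}ds}-J_F(t)\Big\}\psi\{t,X(t)\}\Big]dx.$$

The class $\mathcal K$ is compact in the uniform norm, and $\lambda$ is uniformly Lipschitz in $k$, $\psi$ and the path. As a function of $t$, its modulus of continuity is controlled by that of $X$, whose expectation under $P_x$ tends to zero uniformly on $I$. The convergence is therefore uniform in $(k,\psi,t)$, and it persists with $\hat X_i$ in place of $X_i$.

Clearly $\Lambda(h_F,\cdot,\cdot)=0$. Conversely, suppose that $\Lambda(k,\cdot,\cdot)=0$, and take $\psi=(k-h_F)/2$. The last term of (5) then has mean zero under the measure $\int q(x)P_x\,dx$. As in Theorem 1, $k=h_F$ on the stated support. By compactness, $\sup_{\psi,t}|\Lambda|$ is bounded away from zero among those $k$ that differ from $h_F$ there by any fixed amount. This proves consistency. □

*Proof of Corollary 1.* Theorem 2 determines $w$ as a function of the curve. By (7),

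$$E[w(t)\phi\{X(t)\}\psi\{U(t)\}]=\int\phi(y)\,E\psi\{\Theta(t,y,\omega)\}\,dy.$$

Letting $\psi$ range over a countable determining class proves the first assertion.

For the second, repeat the coefficient analysis of Theorem 3 with $v=\Theta(t,\cdot,\cdot)$. That analysis used only $E\|v\|^2_{C^{d+1}}<\infty$ and the smoothness of the mean of $v$. In the final remainder, $\Gamma_t$ is replaced by $1+n^{-1}\sum_i|U_i(t)|$, which has bounded mean square. □
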